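# On What Single Choices Reveal About Ranked Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Tang showed that the Reverse Major Index (RMJ) ranking model rationalizes the ordinal attraction model of single choices, and they computed its top-$k$ probabilities. Many other populations make exactly the same single choices. We ask how far their top-$k$ lists can be from the RMJ prediction. With $n$ items and a fixed dispersion $q$, we prove that the error on an average display set of size $m$ is $O(m/\sqrt n)$ in total variation. This order is attained when $k\ge3$, $m\ge4$ and $k/m$ is bounded above $1-q$. When $k/m$ is bounded below $1-q$, the error is exponentially small in $m$ on every display set. An $n^{-1/2}$ bound also holds for every model with independent utilities, including Plackett–Luce, but fails for a mixture of two RMJ models.

## 1 Introduction

If we know how a population picks one item from every display set, what do we know about how it ranks several? The question arises whenever a platform fits a ranking model to purchases and then uses it to predict ranked lists.

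Feng and Tang [1] give a clean instance. Their RMJ-based ranking model picks the $i$th best of $m$ displayed items with probability proportional to $q^{i-1}$. This is the ordinal attraction model (OAM). The same two parameters, a central ranking and $q$, give closed-form probabilities for all top-$k$ lists. However, RMJ is only one rationalization of OAM. Single choices impose fewer than $n2^n$ linear equations on $n!$ unknowns, so one might expect the top-$k$ formula to rest almost entirely on the parametric assumption.

We show that in a large universe the formula is nearly forced by the single choices.

**Summary of results and contributions.** Take any distribution over rankings whose single choices follow OAM, and compare its top-$k$ lists with those of RMJ in total variation. Let $\Delta$ be the largest possible error, averaged over display sets of size $m$. For fixed $q$ and $\varepsilon$, we obtain the following.

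| Regime | Gap $\Delta$ | Source |
|---|---|---|
| $k\le 2$ or $m\le 3$ | $0$ | classical |
| $k\le(1-q-\varepsilon)m$ | at most $2ke^{-2\varepsilon^2m}$ | Theorem 1 |
| all $k$ | $O(m/\sqrt n)$ | Theorem 2 |
| $k\ge\max\{3,(1-q+\varepsilon)m\}$, $m\ge4$ | $\Theta(\min\{1,m/\sqrt n\})$ | Theorems 2 and 3 |

In particular, OAM asymptotically determines the complete ranking of a typical display set if and only if $m=o(\sqrt n)$. Theorem 4 treats all models with independent utilities. For each fixed $k\ge3$, their worst gap is of order $\sqrt{m/n}$, up to a factor $\sqrt{\log m}$.

**Related literature.** Block and Marschak [2] and Falmagne [3] found the quantities that single choices identify exactly. Fishburn [4] gave two populations on four items with the same choices, and Turansick [5] characterized when a rationalization is unique. For $n\ge4$, a distribution with full support is never the unique rationalization of its choices. Feng and Tang [1, Theorem 3] use non-uniqueness to show that Mallows smoothing can be inconsistent. These results concern exact identification. We know of no earlier bound showing that the ambiguity vanishes as $n$ grows.

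The rationalizations of uniform choice are the min-wise independent permutations. Broder and Mitzenmacher [6] showed that under any of them, each item has a uniform rank in each set containing it. Theorem 4 shows that the entire order of a typical small set is nearly uniform.

Our proofs borrow four ideas: the geometric sampler for the major index [7, 8], moment bounds for negatively correlated bits [9], the entropy argument behind Chang's inequality [10], and Aaronson's coupling of Gaussian vectors through a Hadamard matrix [11].

## 2 Ranking Models Behind the Same Choices

**Preliminary.** A ranking $\pi$ lists the items of $[n]$ from best to worst, and $x\succ y$ means that $x$ comes before $y$. Let
$$A_x=\{y:y\succ x\}.$$
For a distribution $\mu$ over rankings, $\mu_{S,k}$ is the law of the ordered list of the $k$ best items in $S$. We write $\mathrm{TV}$ for total variation distance. The positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $q$ and, where it appears, $\varepsilon$.

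**The RMJ-based ranking model.** Fix $q\in(0,1)$ and take the identity as the central ranking. The model is
$$\lambda^q(\pi)\propto q^{d_R(\pi)},\qquad d_R(\pi)=\sum_{i=1}^{n-1}(n-i)\,\mathbb I\{\pi(i)>\pi(i+1)\}.$$

**Fact 1** ([7]; [8, Theorem 1.1], up to reversal). *Let the levels $G_1,\dots,G_n$ be independent, with $\Pr(G_x=g)=(1-q)q^g$ for $g\ge0$. Sorting the items by increasing time $T_x=x+nG_x$ produces $\lambda^q$.*

Indeed, $\pi$ occurs exactly when the levels increase weakly along $\pi$ and strictly at its descents. This has probability $q^{d_R(\pi)}(1-q)^n/\prod_{j\le n}(1-q^j)$. One can picture a participant who scans the items cyclically and takes each remaining item with probability $1-q$.

**Rationalizations.** For any ranking distribution $\lambda$, define
$$\mathcal R(\lambda)=\{\mu:\mu_{S,1}=\lambda_{S,1}\text{ for all }S\},\qquad 
\Delta(\lambda;m,k)=\max_{\mu\in\mathcal R(\lambda)}\mathbb E_S\,\mathrm{TV}(\mu_{S,k},\lambda_{S,k}),$$
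where $\mathbb E_S$ averages over all display sets of size $m$. We call $\Delta$ the *identification gap*.

**Fact 2** ([2, 3]). *We have $\mu\in\mathcal R(\lambda)$ if and only if, for each $x$, the set $A_x$ has the same law under $\mu$ and $\lambda$.*

This follows by inclusion–exclusion, since $x$ is chosen from $S$ exactly when $A_x\cap S=\emptyset$. Consequently, if $(y_1,y_2,\dots)$ is the ranking of $S$, then for each $j$
$$(\{y_1,\dots,y_{j-1}\},\,y_j)\ \text{ has the same law under all }\mu\in\mathcal R(\lambda).\tag{1}$$
Thus $\Delta=0$ when $k\le2$ or $m\le3$.

## 3 Analysis of the Identification Gap

### 3.1 The short-list case

About $(1-q)m$ displayed items are taken during the first scan. Lists shorter than this are determined on every display set.

**Theorem 1.** *Let $\mu\in\mathcal R(\lambda^q)$, $|S|=m$ and $B\sim\mathrm{Bin}(m,1-q)$. Then*
$$\mathrm{TV}(\mu_{S,k},\lambda^q_{S,k})\le 2\,\mathbb E(k-1-B)_+.$$
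*If $k\le(1-q-\varepsilon)m$, this is at most $2ke^{-2\varepsilon^2m}$.*

### 3.2 The general case

**Upper bound.** Our main result covers lists of every length.

**Theorem 2.** *For all $1\le k\le m\le n$, we have $\Delta(\lambda^q;m,k)\le Cm/\sqrt n$.*

**Proof outline and key intermediate results for Theorem 2.** A rationalization comes with no times, so we supply them one item at a time. Draw $\pi\sim\mu\in\mathcal R(\lambda^q)$. Independently given $\pi$, draw each $\tau_x$ from the conditional law that $T_x$ has given $A_x$ under RMJ. By Fact 2,
$$(A_x,\tau_x)\text{ under }\mu\ \text{ has the law of }\ (A_x,T_x)\text{ under }\lambda^q.\tag{2}$$
These times need not be independent, and they need not sort into $\pi$. The key observation is that they are negatively correlated in the following sense.

**Lemma 1** (Negative correlation). *For all $U\subseteq[n]$ and all $t$,*
$$\Pr(\tau_x>t\ \ \forall x\in U)\le\prod_{x\in U}\Pr(T_x>t),\qquad 
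\Pr(\tau_x\le t\ \ \forall x\in U)\le\prod_{x\in U}\Pr(T_x\le t).$$

This lets us bound both defects.

**Lemma 2** (The times almost sort into $\pi$). *The expected number of pairs $(x,y)$ with $x\succ y$ and $\tau_x>\tau_y$ is at most $Cn$.*

**Lemma 3** (The times are almost independent on a typical set). *Write $\tau_x=x+n\Gamma_x$. Then*
$$\mathbb E_S\,\mathrm{KL}\big((\Gamma_x)_{x\in S}\,\|\,(G_x)_{x\in S}\big)\le \frac{Cm^2}{n-m+1}.$$

Theorem 2 follows from these two lemmas and Pinsker's inequality. It also has a version that requires only approximate agreement on small display sets.

**Corollary 1.** *Let $m\le N\le n$. Suppose the single-choice probabilities of $\mu$ are within $\delta$ of OAM on all sets of size at most $N$. Then*
$$\mathbb E_S\,\mathrm{TV}(\mu_{S,k},\lambda^q_{S,k})\le Cm/\sqrt N+K_N\delta,$$
*where $K_N$ depends only on $N$.*

**Lower bound.** Theorem 2 is sharp once the list reaches well into the second scan.

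**Theorem 3.** *Fix $0<\varepsilon<q$, and let $4\le m\le n$ and $3\le k\le m$.*

*(a) If $k\ge(1-q+\varepsilon)m$, then $\Delta(\lambda^q;m,k)\ge c\min\{1,m/\sqrt n\}$.*

*(b) If $k\ge(1-q+\varepsilon)m$ and $m/\sqrt n\to\infty$, then $\Delta(\lambda^q;m,k)\to1$.*

*(c) For each given $S$ of size $m$, some $\mu\in\mathcal R(\lambda^q)$ has $\mathrm{TV}(\mu_{S,k},\lambda^q_{S,k})\ge c_{q,m}>0$, regardless of $n$.*

Part (c) explains why we average over display sets. A rationalization can deviate by a constant on any one small set, but it cannot do so on most of them at once.

The construction is a large-scale version of Fishburn's example [4]. We stop the scan during its second round and correlate what has already happened with what happens next. Single choices cannot see this correlation, and a Hadamard matrix spreads it over many display sets.

### 3.3 Other ranking models

Call $\lambda$ an *independent model* if it sorts independent random variables with continuous distribution functions. Examples include Plackett–Luce, Thurstone's model with independent noise, and RMJ (add independent uniform noise on $(0,1)$ to the times in Fact 1).

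**Theorem 4.** *There are absolute constants $c,C$ such that, for $4\le m\le n$ and $3\le k\le m$,*
$$c\sqrt{\frac mn}\ \le\ \sup_{\lambda\text{ independent}}\Delta(\lambda;m,k)\ \le\ Ck^2\sqrt{\frac{m\log m}{n}}.$$

For example, fix $k$ and let $m\log m=o(n)$. Every population with multinomial logit choices then has nearly Plackett–Luce top-$k$ lists on most display sets, with no condition on the item weights.

**Discussion: limitations.** The conclusion fails for mixtures.

**Proposition 1.** *Let $\lambda$ be the equal mixture of two RMJ models with dispersion $q$ and opposite central rankings. For every $n\ge4$,*
$$\Delta(\lambda;4,3)\ge\frac{q^2(1-q)^4}{4(1-q^2)(1-q^4)}.$$

We leave open the order of the RMJ gap when $k=(1-q+o(1))m$. We also do not determine the optimal dependence on $k$ in Theorem 4, or whether its logarithm is needed.

## 4 Conclusions

On typical display sets of size $o(\sqrt n)$, the ranked choice formula of [1] holds approximately for every population whose single choices follow OAM. For long lists, both this range and the error rate are optimal. With two clusters the guarantee can fail, so ranked feedback can supply information that no amount of single-choice data contains, however large the universe.

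---

# Supplemental Material

## A Identification of Short Lists (Theorem 1)

**Proof of Theorem 1.** Call a list *bad* if its first $k-1$ entries are not increasing. By (1), the event $\{y_j<\max_{i<j}y_i\}$ has the same probability under $\mu$ and $\lambda^q$. Under $\lambda^q$, it requires that fewer than $j$ items of $S$ have level $0$. Under either model, the list is therefore bad with probability at most
$$\sum_{j=1}^{k-1}\Pr(B<j)=\mathbb E(k-1-B)_+.$$
By (1) again, we can couple the two lists so that $(\{y_1,\dots,y_{k-1}\},y_k)$ agrees. They then coincide unless one is bad. The last assertion follows from Hoeffding's inequality. $\square$

## B The Upper Bound (Theorem 2)

### B.1 Proofs of Intermediate Results (Lemmas 1–3)

**Proof of Lemma 1.** Assume $U\ne\emptyset$. Splitting according to the best item of $U$ under $\pi$ and using (2),
$$\Pr(\tau_x>t\ \forall x\in U)\le\sum_{x\in U}\Pr(A_x\cap U=\emptyset,\ \tau_x>t)=\Pr\Big(\min_{x\in U}T_x>t\Big).$$
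Splitting according to the worst item instead,
$$\Pr(\tau_x\le t\ \forall x\in U)\le\sum_{x\in U}\Pr(U\setminus\{x\}\subseteq A_x,\ \tau_x\le t)=\Pr\Big(\max_{x\in U}T_x\le t\Big).$$
The $T_x$ are independent, which gives both products. $\square$

**Proof of Lemma 2.** Let $\iota(t)\in[n]$ be the item congruent to $t$ modulo $n$. Fix integers $g\ge0$, $gn<t\le(g+1)n$ and $1\le d<n$. Put $y=\iota(t)$, $x=\iota(t+d)$ and
$$E_{t,d}=\{\tau_y=t,\ \tau_x>t,\ x\succ y\}.$$
The expectation in the lemma is $\sum_{t,d}\Pr(E_{t,d})$. Lemma 1 at time $gn$ gives
$$\Pr(E_{t,d})\le q^{2g}.\tag{3}$$

For a second bound, let $U=\{\iota(t+1),\dots,\iota(t+d-1)\}$ and
$$w=\sum_{z\in U}\Pr(T_z>t)\ge(d-1)q^{g+1}.$$
By (2), given $\tau_y=t$, the count $|U\setminus A_y|$ is a sum of independent bits with total mean $w$. Given $\tau_x=s>t$, the count $|U\setminus A_x|$ is such a sum with mean at most $qw$. This is because $s\ge t+d$, so each item of $U$ has been scanned at least once more.

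On $E_{t,d}$ we have $A_x\subseteq A_y$. Hence either $|U\setminus A_y|\le(1+q)w/2$ or $|U\setminus A_x|\ge(1+q)w/2$. Both $\Pr(\tau_y=t)$ and $\Pr(\tau_x>t)$ are at most $q^g$, so Chernoff's bounds give
$$\Pr(E_{t,d})\le2q^ge^{-c(d-1)q^g}.\tag{4}$$
Taking the geometric mean of (3) and (4),
$$\sum_{t,d}\Pr(E_{t,d})\le\sqrt2\,n\sum_{g\ge0}q^{3g/2}\sum_{d\ge1}e^{-c(d-1)q^g/2}\le Cn\sum_{g\ge0}q^{g/2}\le Cn.\qquad\square$$

**Proof of Lemma 3.** Write $\mathsf H$ for entropy, $\mathsf I$ for mutual information and $\mathrm{kl}$ for the divergence between Bernoulli laws. By (2), each $\Gamma_x$ has the law of $G_x$. For $g\ge1$, let
$$\xi_{x,g}=\mathbb I\{\Gamma_x\ge g\}=\mathbb I\{\tau_x>gn\},\qquad p=q^g.$$

*Step 1.* We claim that every discrete random variable $W$ satisfies
$$\sum_{x\in[n]}\mathsf I(\xi_{x,g};W)\le2\,\mathsf H(W).\tag{5}$$
Fix a value $w$. Let $r_x=\Pr(\xi_{x,g}=1\mid W=w)$ and $U=\{x:r_x\ge p\}$. For $a_x\ge0$, expand $\prod_{x\in U}(1+(e^{a_x}-1)\xi_{x,g})$ and apply Lemma 1 to each term. Together with Jensen's inequality, this gives
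$$\Pr(W=w)\,e^{\sum_Ua_xr_x}\le\mathbb E\,e^{\sum_Ua_x\xi_{x,g}}\le\prod_{x\in U}(1-p+pe^{a_x}).$$
Optimizing the $a_x$ yields $\sum_{x\in U}\mathrm{kl}(r_x\|p)\le-\log\Pr(W=w)$. The same argument with $1-\xi_{x,g}$ handles $x\notin U$. Averaging over $w$ proves (5).

*Step 2.* We claim that
$$\mathsf I(\xi_{x,g},\xi_{x,g+1};W)\le C\big[\mathsf I(\xi_{x,g};W)+\mathsf I(\xi_{x,g+1};W)\big].\tag{6}$$
Let $\phi(u)=u\log u-u+1\ge0$. Given $W=w$, write the means of the two bits as $pu$ and $pqv$. The pair takes three values, and the divergence of its conditional law from its unconditional law is
$$(1-p)\,\phi\Big(\frac{1-pu}{1-p}\Big)+p(1-q)\,\phi\Big(\frac{u-qv}{1-q}\Big)+pq\,\phi(v).$$
The first term is at most $\mathrm{kl}(pu\|p)$, and the last is at most $\mathrm{kl}(pqv\|pq)$.

For the middle term, put $\psi(z)=z\log(1+z)$. On $u\ge0$, the functions $\phi(u)$ and $\psi(|u-1|)$ are within absolute constant factors of each other. Also, $\psi$ is increasing and $\psi(Kz)\le K^2\psi(z)$ for $K\ge1$. Since
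$$\Big|\frac{u-qv}{1-q}-1\Big|\le\frac2{1-q}\max\{|u-1|,|v-1|\},$$
the middle term is at most $Cp[\phi(u)+\phi(v)]\le C[\mathrm{kl}(pu\|p)+\mathrm{kl}(pqv\|pq)]$. Averaging over $w$ proves (6).

*Step 3.* We now reveal the deepest levels first. Let $Y_{x,g}=(\Gamma_x-g+1)_+$ and $Y_{S,g}=(Y_{x,g})_{x\in S}$. The entropies
$$e_g:=\mathsf H(Y_{x,g})=\mathsf H(\xi_{x,g})+q^g\,\mathsf H(G_1)$$
are summable in $g$. Put $D_g=me_g-\mathsf H(Y_{S,g})$. Then $D_1$ is the divergence in the lemma, and $0\le D_g\le me_g\to0$.

Note that $Y_{x,g+1}$ is a function of $Y_{x,g}$. The chain rule, and the fact that conditioning reduces entropy, give
$$\begin{aligned}
D_g-D_{g+1}&=\sum_{x\in S}\mathsf H(Y_{x,g}\mid Y_{x,g+1})-\mathsf H(Y_{S,g}\mid Y_{S,g+1})\\
&\le\sum_{x\in S}\mathsf I(Y_{x,g};Y_{S\setminus x,g}\mid Y_{x,g+1})\\
&\le\sum_{x\in S}\mathsf I(\xi_{x,g},\xi_{x,g+1};Y_{S\setminus x,g}).
\end{aligned}$$
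For the last line, $Y_{x,g+1}$ determines $Y_{x,g}$ unless $\xi_{x,g+1}=0$, in which case $Y_{x,g}=\xi_{x,g}$.

Now choose $S$ and $x\in S$ uniformly. Given $S\setminus x$, the item $x$ is uniform among $n-m+1$ items. Apply (5) and (6) with $W=Y_{S\setminus x,g}$, whose entropy is at most $me_g$. We obtain
$$\mathbb E_S(D_g-D_{g+1})\le \frac{Cm^2e_g}{n-m+1}.$$
Summing over $g$ finishes the proof. $\square$

### B.2 Putting Things Together

**Proof of Theorem 2.** We may assume $2\le m\le\sqrt n$. By Lemma 2, the ranking $\pi$ and the times $\tau$ order a random $S$ differently with probability at most $Cm^2/n$. By Lemma 3 and the inequalities of Pinsker and Jensen, the average distance between the laws of $(\tau_x)_{x\in S}$ and $(T_x)_{x\in S}$ is at most $Cm/\sqrt n$. Fact 1 and the triangle inequality give the result. $\square$

**Proof of Corollary 1.** Restrict $\mu$ to a set of $N$ items. By Fact 1, the restriction of $\lambda^q$ is the RMJ model on those items. Hoffman's bound [12] says that the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, with the constant depending only on the constraint matrix. So the restricted $\mu$ is within $K_N\delta$ of an exact rationalization. Apply Theorem 2 on these $N$ items, and average over all sets of size $N$. $\square$

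## C The Lower Bound (Theorem 3)

### C.1 The Construction

Take sets $J_1,J_2\subseteq[n]$ with $\max J_1<\min J_2$. Call an item *high* if it exceeds $\max J_2$. Let $M$ be a $J_1\times J_2$ matrix of operator norm at most $1$. Independently of $G$, draw a centered Gaussian vector $(Z_z)_{z\in J_1\cup J_2}$ with identity covariance on each block and cross-covariance $M$.

For $z\in J_i$, let $X_z=\mathbb I\{Z_z>\alpha_i\}$. Choose the thresholds so that $\mathbb EX_z=q/(1+q)$ on $J_1$ and $\mathbb EX_z=1-q$ on $J_2$. Define new levels
$$\tilde G_z=\begin{cases}X_z&\text{if }z\in J_1,\ G_z\le1,\\ 1+(1-X_z)G_z&\text{if }z\in J_2,\ G_z\ge1,\\ G_z&\text{otherwise.}\end{cases}$$
Let $\mu^M$ be the law of the ranking by the times $\tilde T_z=z+n\tilde G_z$.

**Lemma 4.** *We have $\mu^0=\lambda^q$ and $\mu^M\in\mathcal R(\lambda^q)$.*

**Proof.** The thresholds give each $\tilde G_z$ the law of $G_z$. For $M=0$ these levels are independent, so $\mu^0=\lambda^q$.

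Consider the set $\{z:\tilde T_z\le t\}$. If $t\le n+\max J_1$, it does not depend on $(Z_z)_{z\in J_2}$. If $t\ge n+\max J_1$, it does not depend on $(Z_z)_{z\in J_1}$. For every $t$, its law is therefore the same for all $M$. The same then holds for the law of $\min_{z\in S}\tilde T_z$, whose residue modulo $n$ is the item chosen from $S$. $\square$

Let $M^\eta_{xy}=\eta_x\eta_yM_{xy}$, where the $\eta_z$ are independent uniform signs.

**Lemma 5.** *Suppose $k\ge3$ and $S$ contains two high items. Let $M_S$ be the submatrix of $M$ on $(S\cap J_1)\times(S\cap J_2)$, and suppose its Frobenius norm $f$ is at most $1/2$. Let $p_S$ be the probability that at most $k-3$ items $z\in S$ have $T_z\le n+\max J_2$. Then*
$$\mathbb E_\eta\,\mathrm{TV}\big(\mu^{M^\eta}_{S,k},\lambda^q_{S,k}\big)\ge c\,p_S^3f-f^2.$$

Note that $p_S\ge q^{2m}$, by considering the event that all levels in $S$ are at least $2$. We prove Lemma 5 in Section C.3.

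### C.2 Main Body of the Proof

**Proof of Theorem 3.** *(a)* Let $m_0\ge8/\varepsilon$ be a sufficiently large constant. In the finitely many cases with $m<m_0$ and $n<2m_0$, take $h=1$. Otherwise let $h$ be the power of two in $(\varepsilon n/16,\varepsilon n/8]$. In all cases $cn\le h\le n$. Set
$$J_1=\{1,\dots,h\},\qquad J_2=\{h+1,\dots,2h\},\qquad a_i=|S\cap J_i|.$$
We claim that with probability at least $c$, the set $S$ is *good*: it has two high items, $a_1,a_2\ge cm$, and $p_S\ge c$.

If $m<m_0$, it suffices that $a_1=a_2=1$. This has positive probability in the exceptional cases, and probability at least $(\varepsilon/16)^24^{-m}$ in the others.

If $m\ge m_0$, Chebyshev's inequality gives
$$\varepsilon m/32\le a_1,a_2\le\varepsilon m/4\tag{7}$$
with probability $1-O(1/m)$. For such $S$,
$$p_S\ge\Pr\big(\mathrm{Bin}(m,1-q)\le(1-q+\varepsilon/2)m-3\big)\ge1/2.$$
This proves the claim.

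Let $H$ be an orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$. Take $M=\rho H$, where $\rho=\delta\min\{1,\sqrt n/m\}$. Then $f=\rho\sqrt{a_1a_2/h}$, so every good $S$ satisfies
$$c\,\delta\min\{1,m/\sqrt n\}\le f\le C\delta.$$
For a small constant $\delta$, the bound in Lemma 5 is at least $cf$. Average over $S$, and fix signs $\eta$ that achieve at least the mean. Lemma 4 gives (a).

*(b)* Use the same blocks with $Z_{x+h}=Z_x$ for all $x\in J_1$. Let $K$ count the pairs $\{x,x+h\}\subseteq S$ with $x\in J_1$. Its mean is $hm(m-1)/(n(n-1))\to\infty$. Its summands are negatively correlated, so its variance is at most its mean. We may therefore restrict attention to sets $S$ that satisfy (7) and have $K\ge\mathbb EK/2$.

Under both models, the following hold with probability tending to one:

- Levels $0$ and $1$ both occur in $S\cap J_1$, and both occur among the high items of $S$.
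- The number of high items of $S$ at level $0$, plus $a_1+a_2$, is less than $k$.

On this event, the second maximal run of non-high items in the top-$k$ list consists of exactly the non-high items of $S$ at level $1$. The list thus reveals which of the $K$ pairs have both members at level $1$.

These $K$ events are independent in either model. Each has probability $(1-q^2)q\Pr(Z_x>\alpha_1,Z_{x+h}>\alpha_2)$, which is strictly larger when $Z_{x+h}=Z_x$ than under independence. By the law of large numbers, the list distinguishes the two models with error tending to zero.

*(c)* Let $J_1$ and $J_2$ consist of the smallest and the second smallest item of $S$, respectively. Apply Lemma 5 with a sufficiently small scalar $M$, using $p_S\ge q^{2m}$. $\square$

### C.3 Proof of Auxiliary Results (Lemma 5)

**Proof of Lemma 5.** Write $\mathbb E_0$ for expectation under $M=0$, and $\mathcal F$ for the $\sigma$-field generated by the top-$k$ list of $S$. Throughout, $x\in S\cap J_1$ and $y\in S\cap J_2$. We may assume $f>0$.

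*Step 1: linearization.* Let $L$ be the likelihood ratio of the Gaussian coordinates in $S$ under $M^\eta$ against $M=0$. Let $Q=\sum_{x,y}M^\eta_{xy}Z_xZ_y$. A singular value decomposition splits these coordinates into independent pairs with correlations $s_i$, where $\sum_is_i^2=f^2$. Hence
$$\mathbb E_0L^2=\prod_i(1-s_i^2)^{-1}\le(1-f^2)^{-1}.$$
Moreover, $\mathbb E_0Q=0$, $\mathbb E_0LQ=\mathbb E_0Q^2=f^2$ and $\mathbb E_0Q^4\le9f^4$. It follows that
$$\mathbb E_0(L-1-Q)^2=\mathbb E_0L^2-1-f^2\le2f^4.$$
With $V=\mathbb E_0[Q\mid\mathcal F]$, we get
$$2\,\mathrm{TV}\big(\mu^{M^\eta}_{S,k},\lambda^q_{S,k}\big)=\mathbb E_0\big|\mathbb E_0[L-1\mid\mathcal F]\big|\ge\mathbb E_0|V|-\sqrt2f^2.\tag{8}$$

*Step 2: each correlation is visible in the list.* Fix $x,y$ and two high items $u,v\in S$. Let $E\in\mathcal F$ be the event that the list contains $u,x,y$ in this order and does not contain $v$ before $y$.

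Condition on everything except $Z_x,Z_y$, and write the indicator of $E$ as $b(X_x,X_y)$. If $\varphi$ is the standard normal density, the conditional mean of $Z_xZ_y\mathbb I_E$ is
$$\varphi(\alpha_1)\varphi(\alpha_2)\,\big[b(1,1)-b(1,0)-b(0,1)+b(0,0)\big].$$
The bracket vanishes unless $G_x\le1$ and $G_y\ge1$, so assume both. Then $b(0,\cdot)=0$, because $x$ at level $0$ precedes $u$. Also $b(1,1)\ge b(1,0)$, because moving $y$ to level $1$ makes it earlier and keeps it after $x$. So the bracket is always nonnegative.

The bracket equals $1$ if, in addition, $G_u=0$, $G_v=1$, and at most $k-3$ of the other $m-4$ items have time at most $n+\max J_2$. By independence,
$$\big\|\mathbb E_0[Z_xZ_y\mid\mathcal F]\big\|_2\ge\mathbb E_0[Z_xZ_y\mathbb I_E]\ge c\,p_S.$$

*Step 3: averaging over signs.* The products $\eta_x\eta_y$ are orthonormal, so Step 2 gives $\mathbb E_\eta\mathbb E_0V^2\ge c\,p_S^2f^2$. Jensen's inequality gives $\mathbb E_\eta\mathbb E_0V^4\le9f^4$. By Hölder's inequality,
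$$\mathbb E_\eta\mathbb E_0|V|\ge\frac{(\mathbb E_\eta\mathbb E_0V^2)^{3/2}}{(\mathbb E_\eta\mathbb E_0V^4)^{1/2}}\ge c\,p_S^3f.$$
Combining this with (8) proves the lemma. $\square$

## D Independent Models and Mixtures (Theorem 4 and Proposition 1)

**Proof of Theorem 4, upper bound.** All constants here are absolute. We may assume $m\le n/2$ and $k\le m-1$.

Let $\lambda$ sort independent times $T_x$ with distribution functions $F_x$. Applying the function $\frac1n\sum_xF_x$ to all times preserves their order almost surely. We may therefore assume that the times lie in $[0,1]$ and that
$$\sum_xF_x(t)=nt\qquad(0\le t\le1).$$
Draw $\pi\sim\mu\in\mathcal R(\lambda)$ and put $R_x=(|A_x|+1)/n$. Let $T'$ be a copy of $T$ that is independent of everything else.

*Step 1: replace one item at a time.* List $S$ in uniformly random order as $x_1,\dots,x_m$. In hybrid $j$, the first $j$ items receive the times $R$ and the others receive the times $T'$. Hybrids $0$ and $m$ produce $\lambda_{S,k}$ and $\mu_{S,k}$.

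Fix $j$ and all $x_i$ with $i\ne j$. Call this set of items $O$. Each $y\in O$ has the same time $t_y$ in hybrids $j-1$ and $j$. Let $\sigma$ be the top-$k$ list of $O$. For $x\notin O$, let $d_x$ be the distance between the top-$k$ laws of these two hybrids when $x_j=x$.

The list of $O\cup\{x\}$ is determined by $\sigma$ and the position of $x$ relative to its entries. Hence
$$d_x\le\sum_{i=1}^k\sum_\omega\Big|\mathbb E\Big[\mathbb I\{\sigma=\omega\}\big(\mathbb I\{R_x\le t_{\omega(i)}\}-F_x(t_{\omega(i)})\big)\Big]\Big|,$$
where $\omega$ ranges over the possible lists. Let $s_{x,\omega,i}$ be the sign of the expectation, and define
$$D_{\omega,i}=\sum_{x\notin O}s_{x,\omega,i}\big(\mathbb I\{R_x\le t_{\omega(i)}\}-F_x(t_{\omega(i)})\big).$$
Then $\sum_{x\notin O}d_x\le\sum_i\mathbb ED_{\sigma,i}$.

*Step 2: concentration.* Fix $\omega,i$ and put $y=\omega(i)$. We claim that for $v\ge1$,
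$$\Pr\big(|D_{\omega,i}|>C(\sqrt{nt_yv}+v)\big)\le4e^{-v}.\tag{9}$$
If $t_y=R_y$, the pair $(D_{\omega,i},t_y)$ is a function of $A_y$. If $t_y=T'_y$, it is a function of $T'_y$ and the set of the $\lfloor nT'_y\rfloor$ best items of $\pi$. By Fact 2 and (1), its law is the same under $\mu$ and $\lambda$. To prove (9), we may thus let $\pi$ be the ranking by $T$.

Put $u=T_y$ in the first case and $u=T'_y$ in the second. Let $r=\sqrt{2nuv}+v$ and $N=|\{x:T_x\le u\}|$. Given $u$, Bernstein's inequality shows that with probability at least $1-4e^{-v}$,
$$\Big|\sum_{x\notin O}s_{x,\omega,i}\big(\mathbb I\{T_x\le u\}-F_x(u)\big)\Big|\le r\quad\text{and}\quad|N-nu|\le r+1.$$
In the first case $nt_y=N$, and the sum above differs from $D_{\omega,i}$ by at most $\sum_x|F_x(u)-F_x(t_y)|=|nu-N|$. In the second case $t_y=u$, and it differs by at most $|N-\lfloor nu\rfloor|$.

In both cases $|D_{\omega,i}|\le2r+2$ and $nu\le nt_y+r+1$. The latter implies $nu\le2nt_y+6v$, which proves (9).

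*Step 3: summation.* There are at most $km^k$ pairs $(\omega,i)$. By (9) and a union bound, there is a random $V\ge1$ with $\mathbb EV\le Ck\log m$ such that $|D_{\omega,i}|\le C(\sqrt{nt_{\omega(i)}V}+V)$ for all of them. By Cauchy–Schwarz,
$$\sum_{x\notin O}d_x\le Ck\Big(\sqrt{nk\log m\cdot\mathbb Et_{\sigma(k)}}+k\log m\Big).\tag{10}$$

We next show that $\mathbb Et_{\sigma(k)}\le Ck/m$ on average over $O$. This is trivial if $k>(m-1)/2$. Otherwise, one of the vectors $R,T'$ is used by $\ell\ge(m-1)/2\ge k$ uniformly sampled items. The $k$th smallest of their times is at least $t_{\sigma(k)}$. Its rank in the whole vector is independent of that vector and has mean $k(n+1)/(\ell+1)$.

The $a$th smallest entry of $R$ is $a/n$. The $a$th smallest entry of $T'$ has mean at most $10a/n$, since by Chernoff's bound it exceeds any $t\ge2a/n$ with probability at most $e^{-nt/8}$. This gives the required bound.

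Finally, average (10) over $O$, divide by $n-m+1$, and sum over $j$. With $z=\sqrt{m\log m/n}$, the total is at most $Ck^2(z+z^2)$. This proves the upper bound when $z\le1$, and the bound is trivial otherwise. $\square$

**Proof of Theorem 4, lower bound.** Let $N=\lceil4n/m\rceil$. Rank the items of $[N]$ by RMJ with $q=0.98$, and place the other items after them in a fixed order. This is an independent model.

The count $K=|S\cap[N]|$ has mean in $[4,5]$ and variance at most $5$. Cantelli's inequality gives $\Pr(K\ge4)\ge1/6$, and Markov's gives $\Pr(K>60)\le1/12$. So some $j\in\{4,\dots,60\}$ has $\Pr(K=j)\ge1/684$.

Apply Theorem 3(a) on $[N]$ with display size $j$, list length $3$ and $\varepsilon=0.01$, and append the other items as before. Given $K=j$, the set $S\cap[N]$ is uniform and contains the three best items of $S$. The gap is therefore at least $c/\sqrt N\ge c\sqrt{m/n}$ for every $k\ge3$. $\square$

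**Proof of Proposition 1.** The mixture draws the levels $G$ and breaks ties in increasing or decreasing order according to one fair coin. Let $\mu$ use an independent coin for each level. A single choice involves only the coin of the lowest displayed level, so $\mu\in\mathcal R(\lambda)$.

Take four items $a<b<c<d$. Given their levels, the two models order them with the same law unless the levels form two tied pairs. In that case, the order $(a,b,c,d)$ requires $G_a=G_b<G_c=G_d$. It then has probability $1/2$ under $\lambda$ and $1/4$ under $\mu$. The probabilities of the top-$3$ list $(a,b,c)$ therefore differ by
$$\frac14\Pr(G_a=G_b<G_c=G_d)=\frac{q^2(1-q)^4}{4(1-q^2)(1-q^4)}.\qquad\square$$
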